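# Network Formation under Unobserved Turnover: An Infinite Hierarchy of Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager who pairs workers of unknown types must keep learning when those types change. We determine how much output every adaptive policy must lose in the weighted stochastic block model (WSBM) of Xu and Zhou (2025), when each position's type is redrawn without notice with a small probability $\rho$ per batch. We assume symmetric outcome distributions with a common finite support, a fixed even workload shared by all agents, unique shadow wages, and at least $\log^3(1/\rho)$ agents.

Unless production is additive, the optimal long-run regret is either of order $\sqrt\rho$ or lies between the orders $\rho$ and $\rho\log(1/\rho)$. An explicit constant $\kappa$ decides which case holds. When every partner type distinguishes every two types, the regret is asymptotic to $\kappa\rho\log(1/\rho)$ if $\kappa>0$, and is $O(\rho)$ if $\kappa=0$.

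Our main result shows that no finite list of rates covers the remaining models. For every $k\ge1$, we construct a WSBM with $2k+1$ types and three outcomes whose optimal regret has order $\rho\log\cdots\log(1/\rho)$, with $k$ logarithms. These rates arise because an agent can be tested only by a partner, who must be tested in turn.

**Keywords:** Adaptive network formation, weighted stochastic block model, turnover, regret lower bounds, change detection.

## 1 Introduction

Firms and platforms learn about their agents from what pairs of agents produce. Xu and Zhou (2025) model this problem by a WSBM in which a decision-maker chooses the network batch by batch. Their last simulation adds *turnover*: the latent type attached to each position changes with some probability and must be learned again. The resulting regret curves do not show which part of the loss a better algorithm could remove. This paper bounds that part, by studying the smallest long-run regret of any policy that sees only past assignments and outcomes.

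Turnover interacts with the network in an unusual way. The decision-maker has no test of known quality. The only instrument for examining an agent is a partner, whose time is limited and whose own type may also have changed.

We obtain three results as the turnover rate $\rho$ tends to zero. They concern symmetric models with a common finite outcome support, equal even workloads and unique shadow wages. The lower bounds hold for any number of agents, and the upper bounds require $\log^3(1/\rho)$ of them.

First, there is a *gap*. If some type has no efficient partner in common with another type, yet performs exactly like it with all of that type's efficient partners, then the regret has order $\sqrt\rho$. Otherwise it is $O(\rho\log(1/\rho))$.

Second, for generic outcome distributions, the coefficient of $\rho\log(1/\rho)$ has a *closed form*. It vanishes precisely when every two types have a common efficient partner. The regret is then $O(\rho)$.

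Third, there is an *infinite hierarchy* of rates. For each $k$, one fixed model has regret of order $\rho$ times the $k$-fold iterated logarithm of $1/\rho$. In this model, suspicious workers can be examined at no loss by auditors, suspicious auditors by higher auditors, and so on. Each additional rank replaces the cost of a turnover by its logarithm, and we prove that no policy does better. The examples rely on exact ties among outcome distributions, as the second result shows they must when $k\ge2$.

This paper builds on Xu and Zhou (2025, 2026), who examine turnover by simulation. The closest theory is Johari et al. (2021), which extends Agrawal et al. (1989) to matching under capacity constraints. There, job types are known, arrivals are observed, and workers who stay $N$ periods generate regret $(C+o(1))\log N/N$. We borrow their use of shadow prices. Johari et al. (2018) and Eichhorn et al. (2022) study team formation with unknown types that stay fixed.

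For a single hidden Markov chain observed passively, Khasminskii and Zeitouni (1996) found a filtering error of order $\rho\log(1/\rho)$ with a Kullback–Leibler constant. Our second result is its counterpart for controlled networks. Its lower bound adapts the change-of-measure argument of quickest detection (Lorden (1971), Lai (1998)). Choosing an experiment for each suspected alternative goes back to Chernoff (1959); see also Veeravalli et al. (2024). Square-root losses from changes that go unseen are familiar in switching bandits (Garivier and Moulines (2011)).

We know of no precedent for the hierarchy. Finite partial-monitoring games, for instance, fall into four classes (Bartók et al. (2014)). Iterated logarithms do appear in Cheung et al. (2017), where the number of decision changes is capped. Here the network may change in every batch.

Section 2 introduces the model, and Section 3 states the results. Section 4 gives the algorithm behind the upper bounds. Section 5 works through examples, and Section 6 concludes. All proofs are in Appendix A.

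## 2 Network Formation under Turnover

### 2.1 Setup

There are $n\ge2$ *positions*. Position $i$ has type $Z_{i,t}\in[K]$ in batch $t$. The initial types $Z_{i,0}$ are i.i.d. with probabilities $\pi_a>0$. Before each batch, every position is independently *refreshed* with probability $\rho\in(0,1)$, meaning that its type is redrawn from $\pi$.

In batch $t$, the decision-maker chooses a $d$-regular multigraph $G_t$ without loops, where $d\ge 2$ is a fixed even number. Each edge is a *task*. Given the types and the network, tasks have independent outcomes. A task shared by types $a$ and $b$ has outcome distribution $p_{ab}$ and mean $\Upsilon_{ab}$.

A *policy* chooses $G_t$, possibly at random, from earlier networks and outcomes. It observes neither types nor refreshes.

**Assumption 1.** *The distributions $p_{ab}=p_{ba}$ have a common finite support $\mathcal Y\subset[0,1]$, and the array $(p_{ab})$ has no two identical rows.*

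**Remark 1.** The information available to a policy is that of Assumption 1 in Xu and Zhou (2025). We do not treat announced turnover. We specialize their workload constraint to $d_l=d_h=d$ and drop their clipping constraint, which can only increase regret.

### 2.2 The Oracle Problem and Regret

For $\nu\in(0,\infty)^K$, linear programming duality gives

$$
\begin{aligned}
V(\nu)&\equiv\max\Big\{\tfrac12\sum_{a,b}\psi_{ab}\Upsilon_{ab}:\ \psi_{ab}=\psi_{ba}\ge0,\ \sum_b\psi_{ab}=\nu_a\Big\}\\
&=\min\{u\cdot\nu:\ u_a+u_b\ge\Upsilon_{ab}\text{ for all }a,b\}.
\end{aligned}
$$

**Assumption 2** (Unique Shadow Wages). *$V$ is differentiable at $\pi$.*

The function $V$ is piecewise linear. Hence, for every array $(p_{ab})$, the assumption holds for all $\pi$ outside finitely many hyperplanes. Put

$$u=\nabla V(\pi),\qquad \gamma_{ab}=u_a+u_b-\Upsilon_{ab}\ge0,\qquad N(a)=\{c:\gamma_{ac}=0\}.$$

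We call $\gamma_{ab}$ the *loss* of a task, and call a pair of types *tight* if its loss is zero. For $\nu$ near $\pi$, every optimal $\psi$ is supported on tight pairs. In particular, the set $N(a)$ of efficient partners of $a$ is nonempty.

Every position performs $d$ tasks. The expected output per position and batch, over $T$ batches, therefore falls short of $dV(\pi)$ by exactly

$$r_T=\frac1{nT}\sum_{t=1}^T\mathbb E\sum_{\{i,j\}\in G_t}\gamma_{Z_{i,t}Z_{j,t}}.$$

The *regret* of a policy is $\limsup_T r_T$. We write $R_n(\rho)$ for its infimum over policies, which may depend on $(\pi,p,\rho)$. By Lemma 2 below, an oracle who observes the types has regret exponentially small in $n$.

## 3 Asymptotic Results

Write $L=L_1=\log(1/\rho)$ and $L_{j+1}=\log L_j$. In Theorems 1–3, the model $(\pi,p,d)$ is fixed and $\rho\to0$. The statements hold uniformly over $n\ge L^3$, and their lower bounds hold uniformly over $n\ge2$. The letter $C$ denotes positive constants that do not depend on $n$ or $\rho$, and $\asymp$ denotes equality up to such factors.

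### 3.1 The Gap and the Sharp Constant

Let $D$ denote Kullback–Leibler divergence. Define

$$
\kappa_{ab}=\begin{cases}0,&N(a)\cap N(b)\neq\emptyset,\\[2pt]
\displaystyle\min_{c\in N(a)}\frac{\gamma_{bc}}{D(p_{bc}\|p_{ac})},&\text{otherwise,}\end{cases}
\qquad\quad
\kappa=\sum_{a,b}\pi_a\pi_b\kappa_{ab},
$$

where a positive number divided by zero is $\infty$. In the second case, $\kappa_{ab}$ is the lowest price of a unit of evidence that an $a$ has become a $b$, among partners who are efficient if nothing has changed.

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) If $\gamma\equiv0$, so that production is additive, then $R_n(\rho)=0$.*

*(ii) If $\kappa=\infty$, then $R_n(\rho)\asymp\sqrt\rho$.*

*(iii) If $\gamma\not\equiv0$ and $\kappa<\infty$, then*

$$\rho\max\{1/C,\ \kappa L-C\log L\}\le R_n(\rho)\le C\rho L.$$

**Theorem 2.** *Let Assumptions 1–2 hold with $\gamma\not\equiv0$. Suppose that $p_{ac}\ne p_{bc}$ for all $a\neq b$ and all $c$. Then*

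$$R_n(\rho)=(1+o(1))\,\kappa\rho L\quad\text{if }\kappa>0,\qquad\qquad R_n(\rho)\asymp\rho\quad\text{if }\kappa=0.$$

### 3.2 An Infinite Hierarchy

Fix $k\ge1$. The *audit model of depth $k$* has one type $o$ of *rank* zero, and two types $a_j,b_j$ of each rank $j\in[k]$. Let $\pi_o=0.45$ and $\pi_{a_1}=0.5$, and let the other types share the remaining mass equally. The *good* pairs are

$$\{o,z\}\ \text{ for every type }z,\qquad\{a_1,a_1\},\qquad\{a_{j+1},a_j\}\text{ and }\{a_{j+1},b_j\}\ \text{ for }1\le j<k.$$

All other pairs are *bad*.

Outcomes lie in $\{0,\frac12,1\}$. Bad pairs have outcome probabilities $(\frac12,\frac14,\frac14)$. Each good pair has probabilities $(x,1-2x,x)$ for some $x\in(0,\frac12)$. These values of $x$ are all different, except that $p_{oa_j}=p_{ob_j}$ for each $j$. Thus a partner of type $o$ reveals only the rank, while a partner of type $a_{j+1}$ tells $a_j$ from $b_j$.

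Good pairs have mean $\frac12$, and bad pairs have mean $\frac38$. For $\nu$ near $\pi$, only good pairs are needed: pair $a_1$ with itself and every other type with $o$. Assumption 2 therefore holds with $u\equiv\frac14$, and $\gamma=\frac18$ on bad pairs. Assumption 1 holds because $o$ separates the ranks and $N(b_j)\subsetneq N(a_j)$.

**Theorem 3.** *For every fixed $k\ge1$, the audit model of depth $k$ has*

$$R_n(\rho)\asymp\rho L_k.$$

All these models have $\kappa=0$, because $o$ is an efficient partner of every type. The additional hypothesis of Theorem 2 therefore cannot be dropped.

The intuition is as follows. There are too few agents of type $o$ to partner everyone, so some $a_1$'s must work together. Any of them may turn into a $b_1$. Suppose that a fraction $\delta_j$ of all positions is relied upon to be $a_j$. The supply of auditors permits referrals at rate $\delta_{j+1}/\delta_j$. About $\log(\delta_j/\delta_{j+1})$ bad tasks must then be observed before a referral, and about $L$ are needed at the top rank, which has no auditor. The total loss is roughly

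$$\rho\Big(\sum_{j<k}\delta_j\log\frac{\delta_j}{\delta_{j+1}}+\delta_kL\Big),\qquad\delta_1\asymp1.$$

The choice $\delta_{j+1}=\delta_j/L_{k-j}$ makes this of order $\rho L_k$.

### 3.3 Unknown Production

Knowledge of the model is immaterial for long-run regret. The following statement carries no rate of convergence in $T$.

**Proposition 1.** *Fix $n$, $d$ and $\mathcal Y$. A single policy has regret $R_n(\rho)$ for every $\rho\in(0,1)$ and every $(K,\pi,p)$ satisfying Assumptions 1–2.*

## 4 Online Monitoring Algorithm

Each position holds a *role*, which describes a set of types. A position is *faulty* if its type lies outside that set. Roles are revised by sequential tests.

A *check* specifies a partner role that describes a single type, a *target* $p_{ab}$, and a length. In each batch of a check, the position performs all $d$ tasks with one holder of the partner role. This yields one *observation* in $\mathcal Y^d$. Let $Q=p_{ab}^{\otimes d}$, and let $X_s$ be the vector of counts of the first $s$ observations. The check is *abandoned* as soon as

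$$\|X_s-sQ\|_\infty>\eta s+B.$$

It *passes* if it survives its full length.

A *probe* consists of one or two successive checks. If they all pass, the position takes a specified new role. If one is abandoned, the probe ends and the role is unchanged. The tuning constants $\eta,B,C_0,\alpha,\varepsilon,\Lambda$ are fixed in Appendix A.3.

**Scheme I** (Theorems 1–2). The roles are the types. For each $b\ne a$, role $a$ has a probe $a\to b$ with new role $b$. It has one check, with a partner role $c$ such that $p_{bc}\ne p_{ac}$, target $p_{bc}$, and length

$$\Big\lceil\frac{(1+\eta)L}{dD(p_{bc}\|p_{ac})-C_0\eta}\Big\rceil.\tag{4.1}$$

- If such a $c$ exists in $N(a)$, choose one there that minimizes $\gamma_{bc}/D(p_{bc}\|p_{ac})$. The probe is then *fast* and has launch probability $\varepsilon$.
- Otherwise the probe is *slow*. Its launch probability is $\varepsilon'=\sqrt\rho$ if $\kappa=\infty$, and $\varepsilon'=\Lambda\rho L$ if $\kappa<\infty$.

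**Scheme II** (Theorem 3). The roles $O$, $U_j$ and $A_j$ describe $\{o\}$, $\{a_j,b_j\}$ and $\{a_j\}$, respectively. Set $n_1=n$ and $n_{j+1}=\lceil n_j/L_{k-j}\rceil$ for $j<k$. Only positions $i\le n_j$ may hold $A_j$. Every probe has launch probability $\varepsilon$.

- Each role has a *rank probe* for every rank $l$ other than its own. Its check has partner role $O$ and length $\lceil\alpha L\rceil$. Its target is the outcome distribution of $o$ with a type of rank $l$. The new role is $O$ if $l=0$. For $l\ge1$, it is $A_l$ if $i\le n_l$ and $U_l$ otherwise.
- Role $A_j$ also has an *audit*, with new role $U_j$. Its first check has partner role $A_{\max(j-1,1)}$, the bad distribution as target, and length $\lceil\alpha L_{k+1-j}\rceil$. If $j<k$, its second check has partner role $A_{j+1}$, target $p_{b_ja_{j+1}}$, and length $\lceil\alpha L\rceil$.

Let $\delta_0>0$ be smaller than one third of every $\pi_a$ and of every nonzero $|\pi_a-\pi_b|$.

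**Algorithm 1.** *Divide the positions into groups of size between $\lceil L^3\rceil$ and $2\lceil L^3\rceil$. Treat each group separately, with $n$ now denoting its size. Restart after every epoch of $\lceil\rho^{-2}\rceil$ batches.*

*Initialization: For each pair of positions in turn, use a network containing that pair for $\lceil\alpha L\rceil$ batches. Estimate the pair's distribution by the $p_{ab}$ nearest to its empirical distribution. Choose a labeling $\hat z$, with frequencies within $\delta_0$ of $\pi$, that reproduces the estimates for all pairs avoiding some one position. Assign roles according to $\hat z$. In Scheme II, assign $A_j$ exactly when $\hat z_i=a_j$ and $i\le n_j$.*

*In each later batch:*

1. *Launching: Each position not running a probe independently launches at most one probe of its role, with the stated probabilities. Positions still without a probe are called idle.*
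2. *Checking: One after another, the probing positions draw partners uniformly, without replacement, from the idle holders of the required roles.*
3. *Production: The other idle positions form a $d$-regular network whose tasks would all be tight if none of them were faulty.*
4. *Updating: Checks and roles are updated from the outcomes.*

*If any step is infeasible, act arbitrarily until the epoch ends.*

## 5 Illustrations

Consider two types and binary outcomes, with success probabilities $0<\theta_{11}\le\theta_{12}<\theta_{22}<1$. Let $g=(\theta_{11}+\theta_{22})/2-\theta_{12}$.

- *Substitutes* ($g<0$ and $\pi_1\neq\pi_2$). The majority type is an efficient partner of both types, so $R_n(\rho)\asymp\rho$.
- *Complements* ($g>0$ and $\theta_{11}<\theta_{12}$). Here $R_n(\rho)\sim\kappa\rho L$, with $\kappa=\pi_1\pi_2\,g\,[D(p_{12}\|p_{11})^{-1}+D(p_{12}\|p_{22})^{-1}]$.
- *Weakest link* ($\theta_{11}=\theta_{12}$). A strong newcomer cannot be noticed among weak partners, so $R_n(\rho)\asymp\sqrt\rho$.

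The February 2025 draft of Xu and Zhou simulates

$$\pi=(0.4,0.3,0.3),\qquad\boldsymbol\theta=\begin{pmatrix}0.1&0.2&0.3\\0.2&0.4&0.6\\0.3&0.6&0.8\end{pmatrix}.$$

For these parameters, $u=(0.05,0.2,0.4)$, $N(1)=\{1\}$ and $N(2)=N(3)=\{2,3\}$. The nonzero prices are $(\kappa_{12},\kappa_{13},\kappa_{21},\kappa_{31})\approx(1.126,0.976,0.546,0.149)$. With equal workloads, Theorem 2 gives $R_n(\rho)\sim\kappa\rho L$ with $\kappa\approx0.336$. This is a limit as $\rho\to0$, and need not be accurate at the simulated turnover rates.

## 6 Conclusion

Under our assumptions, the cost of unobserved turnover depends on which partners can expose a change of type, and on what it costs to keep those partners reliable. The first consideration gives the square-root gap and the constant $\kappa$. The second produces infinitely many distinct rates. We have not shown that the rates found here are the only ones between $\rho$ and $\rho\log(1/\rho)$. Whether binary outcomes also admit infinitely many rates remains open.

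## References

Agrawal, R., Teneketzis, D., and Anantharam, V. (1989), "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Transactions on Automatic Control*, 34, 258–267.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. (2014), "Partial monitoring—classification, regret bounds, and algorithms," *Mathematics of Operations Research*, 39, 967–997.

Chernoff, H. (1959), "Sequential design of experiments," *Annals of Mathematical Statistics*, 30, 755–770.

Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017), "Dynamic pricing and demand learning with limited price experimentation," *Operations Research*, 65, 1722–1731.

Eichhorn, M., Banerjee, S., and Kempe, D. (2022), "Online team formation under different synergies," in *Web and Internet Economics*, pp. 78–95.

Garivier, A. and Moulines, E. (2011), "On upper-confidence bound policies for switching bandit problems," in *Algorithmic Learning Theory*, pp. 174–188.

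Johari, R., Kamble, V., and Kanoria, Y. (2021), "Matching while learning," *Operations Research*, 69, 655–681.

Johari, R., Kamble, V., Krishnaswamy, A. K., and Li, H. (2018), "Exploration vs. exploitation in team formation," arXiv:1809.06937.

Khasminskii, R. and Zeitouni, O. (1996), "Asymptotic filtering for finite state Markov chains," *Stochastic Processes and their Applications*, 63, 1–10.

Lai, T. L. (1998), "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, 44, 2917–2929.

Lorden, G. (1971), "Procedures for reacting to a change in distribution," *Annals of Mathematical Statistics*, 42, 1897–1908.

Veeravalli, V. V., Fellouris, G., and Moustakides, G. V. (2024), "Quickest change detection with controlled sensing," *IEEE Journal on Selected Areas in Information Theory*, 5, 1–11.

Xu, Y. and Zhou, B. (2025), "Batched adaptive network formation," working draft, February; revised as arXiv:2507.18961.

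— (2026), "Sequential learning for adaptive network formation with unobserved heterogeneity," arXiv:2612.31992.

## A Proofs

### A.1 Lower Bounds in Theorems 1 and 2

Fix a policy, a horizon $T$, and types $a\ne b$. Draw $(i,t)$ uniformly from $[n]\times[T]$, independently of everything else. Define two conditional laws:

- $\mathbb P_0$ conditions on $Z_{i,t-1}=a$ and no refresh of $i$ at $t$, an event of probability $\pi_a(1-\rho)$.
- $\mathbb P_1$ conditions on $Z_{i,t-1}=a$ and $Z_{i,t}=b$, an event of probability $\rho\pi_a\pi_b$.

For $s\ge t$, let $\mathcal H_s$ be generated by $(i,t)$, the networks up to $s$, the outcomes before $s$, the types and refreshes of all other positions up to $s$, and the refresh indicators of $i$ at times $t+1,\dots,s$.

**Lemma 1.** *Let $\sigma\ge t$ be a bounded stopping time that is no later than the first refresh of $i$ after $t$. On $\mathcal H_\sigma$,*

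$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod\frac{p_{bc}(Y)}{p_{ac}(Y)},\qquad D(\mathbb P_1\|\mathbb P_0)=\mathbb E_1\sum D(p_{bc}\|p_{ac}).$$

*The product and sum run over the tasks of $i$ in batches $t,\dots,\sigma-1$, with partner type $c$ and outcome $Y$.*

*Proof.* The two laws agree on $\mathcal H_t$. Afterwards, the policy, the refreshes, the other types and the outcomes of tasks avoiding $i$ have the same transition kernels under both laws. Only the displayed factors remain. Taking the conditional expectation of each logarithm gives the second formula. □

Part (i) of Theorem 1 is immediate from the definition of $r_T$.

*The bound $\rho/C$.* The refresh of a position at time $s$ and its new type are independent of $G_s$ and of the other positions' types. Every position is a partner in exactly $d$ tasks. Charging half of each loss to each endpoint therefore gives

$$r_T\ge\frac{\rho d}2\sum_{b,c}\pi_b\pi_c\gamma_{bc}.$$

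*The remaining bounds.* Let $r$ be the policy's regret, and let $\gamma_*$ be the smallest positive loss. Fix an integer $H\ge1$ and types with $N(a)\cap N(b)=\emptyset$. Let $\sigma$ be the first $s\in[t,t+H)$ at which one of the following occurs:

1. $s>t$ and $i$ is refreshed;
2. $i$ has a partner whose type is outside $N(a)$;
3. $i$ has a partner that was refreshed in $(s-H,s]$.

If none occurs, set $\sigma=t+H$. Put $\beta_j=\mathbb P_j(\sigma<t+H)$.

Under $\mathbb P_0$, event 2 has positive loss unless event 1 has occurred. Tasks of positive loss have frequency at most $C(r+\rho)$ for large $T$. Event 3 has unconditional probability at most $dH\rho$ in each batch. A union bound gives, for large $T$,

$$\beta_0\le CH(r+H\rho).\tag{A.1}$$

Let $\Gamma$ be the total loss of the tasks of $i$ in batches $t,\dots,\sigma-1$. Apply this definition to every change from $a$ to $b$, for all such pairs $(a,b)$. No task is counted twice: rule 1 separates changes at one position, and rule 3 separates changes at different positions. Hence

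$$(1+H/T)\,r_{T+H}\ge\rho\sum_{a,b:\,N(a)\cap N(b)=\emptyset}\pi_a\pi_b\,\mathbb E_1\Gamma.\tag{A.2}$$

Under $\mathbb P_1$, every task counted in $\Gamma$ has positive loss. Thus

$$\mathbb E_1\Gamma\ge(1-\beta_1)H\gamma_*.\tag{A.3}$$

*Proof of Part (ii).* Take $(a,b)$ with $\kappa_{ab}=\infty$. We may assume $r\le\sqrt\rho$. For a small constant $h$ and $H=\lfloor h/\sqrt\rho\rfloor$, (A.1) gives $\beta_0\le\frac12$. The likelihood ratio in Lemma 1 equals one, so $\beta_1=\beta_0$. Letting $T\to\infty$ in (A.2)–(A.3) yields $r\ge\sqrt\rho/C$. □

*Proof of Part (iii).* We may assume $r\le\rho L^2$. Take $H=\lceil L^3\rceil$, so that $\beta_0\le C\rho L^6$. If $\beta_1\le1-1/L$, then (A.3) gives $\mathbb E_1\Gamma\ge\gamma_*L^2\ge\kappa_{ab}L$.

Otherwise, use $\gamma_{bc}\ge\kappa_{ab}D(p_{bc}\|p_{ac})$ for $c\in N(a)$. Lemma 1 and the data-processing inequality give

$$\mathbb E_1\Gamma\ge\kappa_{ab}\big(\beta_1\log(1/\beta_0)-\log2\big)\ge\kappa_{ab}L-C\log L.$$

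Substitute into (A.2) and let $T\to\infty$. This also proves the lower bounds in Theorem 2. □

### A.2 Lower Bound in Theorem 3

Fix $T\ge1/\rho$, and put $\bar r=1+r_T/\rho$. We may assume $r_T\le1/400$.

A position of type $a_1$ is *on duty* if it has a partner of type $a_1$. For $j\ge2$, a position of type $a_j$ is on duty if it has a partner of rank $j-1$. Let $x_j$ be the probability that, for the uniform $(i,t)$, position $i$ has type $a_j$ and is on duty in batch $t$. Set $x_{k+1}=0$ and $y_j=x_j+\rho$.

Per position and batch there are $d/2$ tasks. In expectation, at most $0.45d$ of them involve $o$, and $8r_T$ are bad. Every other task has an endpoint on duty. Therefore

$$\sum_{j=1}^kx_j\ge0.05-8r_T/d\ge0.04.\tag{A.4}$$

We claim that, for some constant $C_1\ge3$,

$$y_{j+1}\ge\exp(-C_1\bar r/y_j),\qquad j=1,\dots,k.\tag{A.5}$$

If $x_j<2\rho$, the right side is at most $e^{-1/\rho}\le\rho$, and the claim holds. Suppose that $x_j\ge2\rho$, and take $(a,b)=(a_j,b_j)$ in Lemma 1.

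Let $F\in\mathcal H_t$ be the event that, in batch $t$, position $i$ has a partner that would put an $a_j$ on duty. It has the same probability $\beta$ under both laws, and $\beta\ge x_j-\rho\ge y_j/3$.

Let $\sigma$ be the first $s\ge t$ such that $s=T+1$, or $s>t$ and $i$ is refreshed, or $i$ has a partner of type $a_{j+1}$. The last possibility is absent when $j=k$. Let $M$ count the tasks of $i$ in batches $t,\dots,\sigma-1$ whose partner is not of type $o$.

Under $\mathbb P_1$, all these tasks are bad. As $(i,t)$ ranges over the changes from $a_j$ to $b_j$, a task is counted at most once for each endpoint. Hence $\rho\pi_{a_j}\pi_{b_j}\mathbb E_1M\le16r_T$. By Markov's inequality, there is an integer $m\le C\bar r/\beta$ with

$$\mathbb P_1(F,\ M\le m)\ge\beta/2.$$

Tasks with $o$ contribute a factor of one to the likelihood ratio, however many of them there are. The ratio is therefore at most $e^{Cm}$ on this event, and

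$$\mathbb P_0(F,\ M\le m)\ge\beta e^{-Cm}/2.\tag{A.6}$$

Call $(i,t)$ *marked* if the conditioning event of $\mathbb P_0$, the event $F$ and the inequality $M\le m$ all hold. At most $m+1$ marked pairs share the same value of $(i,\sigma)$. Indeed, each of them with $t<\sigma$ contributes a task to the count $M$ of the earliest one.

For a marked pair, there are three possibilities at $\sigma$. Either $\sigma=T+1$, or $i$ is refreshed, or $i$ still has type $a_j$ and has a partner of type $a_{j+1}$. In the last case that partner is on duty, and it has at most $d$ partners. Counting marked pairs and using (A.6),

$$\pi_{a_j}(1-\rho)\,\beta e^{-Cm}/2\le(m+1)(1/T+\rho+dx_{j+1}).$$

Since $\beta\ge y_j/3$, $m\le C\bar r/y_j$, $\bar r\ge1$ and $y_j\le2$, this proves (A.5).

Finally, put $w_j=C_1\bar r/y_j$. By (A.5),

$$w_{j+1}\le C_1\bar r\,e^{w_j}\le2w_je^{w_j}\le e^{2w_j},\qquad w_{k+1}\ge1/\rho.$$

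For small $\rho$, downward induction gives $w_j\ge L_{k+1-j}/3\ge L_k/3$ for all $j\le k$. Thus $3C_1\bar r\ge x_jL_k$. Summing over $j$ and using (A.4) gives $\bar r\ge L_k/C$. Hence $r_T\ge\rho L_k/C$ for small $\rho$. □

### A.3 Analysis of Algorithm 1

Loss is additive over groups, so we analyze one epoch in one group, with $n\asymp L^3$. We fix $\eta$ small, then $B$ and $\alpha$ large, then $\varepsilon$ small, and then $\Lambda$ large. Finally we let $\rho\to0$.

**Lemma 2.** *A sufficiently large set of positions, labeled by types with frequencies sufficiently close to $\pi$, carries a $d$-regular network in which all pairs of labels are tight.*

*Proof.* Scale an optimal $\psi$ so that its row and column sums are the label counts. By integrality of the transportation problem, a nonnegative integer matrix supported on tight pairs has the same sums. It defines a permutation $f$ of the positions such that the labels of $i$ and $f(i)$ are always tight.

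Remove each fixed point by exchanging its image with that of another position with the same label. Then assign $d/2$ tasks to $\{i,f(i)\}$ for each $i$. □

Initialization lasts $O(n^2L)$ batches. Let $t_0$ be its last batch.

**Lemma 3.** *With probability $1-O(\rho^{3/2})$, there is a permutation $\tau$ of $[K]$, preserving $\pi$ and $(p_{ab})$, such that $\hat z_i=\tau(Z_{i,t_0})$ for all but at most two positions.*

*Proof.* By Hoeffding's inequality and union bounds, three statements hold with the stated probability. At most one position is refreshed during initialization. All pairs of unrefreshed positions receive the correct estimate. The type frequencies at $t_0$ are within $\delta_0$ of $\pi$.

The true labeling is then an admissible choice of $\hat z$. Any admissible choice gives the true pair distributions outside two positions. Among the other positions, under either labeling, two positions have the same label exactly when they have the same distribution with every third position. This follows from Assumption 1.

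The two labelings therefore differ there by a permutation $\tau$ that preserves $(p_{ab})$. Moreover, $|\pi_{\tau(a)}-\pi_a|\le2\delta_0+2/n$, which forces equality. □

We work on this event and rename the types by $\tau$. This changes neither the future dynamics nor the distance of the type frequencies from $\pi$. It also preserves $u$, by Assumption 2, and hence $\gamma$ and $(\kappa_{ab})$. In the audit model, $\tau$ is the identity: it fixes $o$, hence each rank, and it cannot exchange $a_j$ with $b_j$.

In the next lemma, $P$ and $Q$ range over the distributions $p_{ab}^{\otimes d}$.

**Lemma 4.** *There is a constant $C_0$, independent of $\eta$, with the following property for small $\eta$ and large $B$. Suppose that a check using $Q$ has survived $s\ge0$ observations. Suppose also that each later observation has a conditional distribution within total variation $\eta/2$ of $P$. Let $S$ be the number of later observations.*

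*(i) If $P=Q$, then $\mathbb E[S;\text{ abandoned}]\le C$. If also $s=0$, the check passes with probability at least $\frac12$.*

*(ii) If $P\neq Q$, the check survives $v$ more observations with probability at most*

$$C\exp\{C_0\eta s-(D(Q\|P)-C_0\eta)v\}.$$

*In particular, $\mathbb ES\le C(1+s)$.*

*Proof.* Put $\Delta_v=X_{s+v}-X_s-vQ$.

In case (i), abandonment at the $v$-th later observation requires $\|\Delta_v\|_\infty>\eta v$. When $s=0$, it requires $\|\Delta_v\|_\infty>\eta v+B$. Each coordinate has total drift at most $\eta v/2$ in absolute value. The Azuma–Hoeffding inequality bounds the probability by $2|\mathcal Y|^de^{-\eta^2v/2}$, with an extra factor $e^{-2\eta B}$ when $s=0$. Sum over $v$, with or without the weight $v$.

In case (ii), each ratio $Q(Y)/P(Y)$ has conditional mean at most $e^{C'\eta}$, where $C'$ depends only on the model. The product of the factors $e^{-C'\eta}Q(Y)/P(Y)$ is therefore a supermartingale. Survival implies $\|\Delta_v\|_\infty\le\eta(2s+v)+2B$. After enlarging $C'$, this gives

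$$\sum\log\frac{Q(Y)}{P(Y)}\ge vD(Q\|P)-C'\big(\eta(2s+v)+2B\big).$$

Markov's inequality finishes the proof. □

**An auxiliary process.** Call a batch *regular* if the following hold after the launching step:

- each partner role has at least twice as many idle holders as requests;
- at most a fraction $\eta/4$ of those idle holders is faulty;
- the production step is feasible.

Reveal first the current types, then the launches, and then the partners and observations one position at a time. In a regular batch, each partner is faulty with conditional probability at most $\eta/2$. A position of type $b$ whose check calls for type $c$ then has an observation within total variation $\eta/2$ of $p_{bc}^{\otimes d}$.

Modify the process by supplying independent observations from $p_{bc}^{\otimes d}$ in every irregular batch. Lemma 4 then applies throughout. The modified process agrees with Algorithm 1 until the first irregular batch. We analyze it from now on.

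A *shock* at a position is a refresh, an incorrect initial label, or the passing of a null probe, as defined next. A shock starts a *recovery*. The recovery ends as soon as the position is neither faulty nor running a probe, or when another refresh starts a new recovery. A position outside recovery is *settled*. A probe is *null* as long as its position is settled.

Settled positions are not faulty. In both schemes, every check of a null probe therefore falls under Lemma 4(ii).

**Lemma 5.** *Fix a position, a batch and a probe.*

*(i) The probability that the probe is launched then and survives $v\ge0$ observations while null is at most $C\varepsilon e^{-v/C}$. Here $C$ is independent of $\alpha$, $\varepsilon$ and $\Lambda$.*

*(ii) The probability that it is launched then and passes while null is at most $C\rho^{1+\eta}$ in Scheme I, and at most $\rho^{10}$ in Scheme II.*

*(iii) Take events of these kinds for distinct triples of position, batch and probe, and suppose that their bounds sum to $\mu$. Fewer than $e^2\mu+20L$ of them occur, except with probability $\rho^{20}$.*

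*Proof.* Start a process at one. At launch time, multiply it by the launch indicator divided by $\varepsilon$. While the probe is null, multiply it by the factors $e^{-C'\eta}Q(Y)/P(Y)$ of Lemma 4, and stop after the required number of observations.

This is a nonnegative supermartingale. By the proof of Lemma 4 and the choice of lengths, it is at least the reciprocal of the stated bound on the event in question. This proves (i) and (ii).

Different probes at the same position and batch exclude each other. For distinct pairs of position and batch, each revealed variable moves at most one of these supermartingales. Their product is thus a supermartingale, and the probability bounds multiply. The probability that at least $l$ events occur is at most $\mu^l/l!\le(e\mu/l)^l$. Take $l=\lceil e^2\mu+20L\rceil$. □

By (ii), the expected number of shocks per position and batch, averaged over the epoch, is $O(\rho)$.

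A recovery consists of the remainder of any interrupted probe, followed by *rounds*. A round is either one idle batch or one whole probe. A further refresh only truncates a recovery. To bound its length or cost, we may therefore continue it with the type held fixed.

In Scheme I, call a position with role $a$ and type $b\ne a$ *exposed* if the probe $a\to b$ is fast. Below, the term $1/\varepsilon'$ is omitted if there are no slow probes.

**Lemma 6.** *From any state, the expected remaining length of a recovery is at most $C(L+1/\varepsilon')$, with $C$ independent of $\Lambda$. In Scheme I, a recovery has in expectation at most $2/\varepsilon$ exposed rounds and at most $2/\varepsilon'$ other rounds. In Scheme II, it has $O(1)$ rounds in expectation.*

*Proof.* Every probe lasts at most $CL$ batches.

In Scheme I, consider role $a$ and type $b\neq a$. A round ends the recovery if the probe $a\to b$ is launched and passes. By Lemma 4(i), this has probability at least $\varepsilon/2$ in an exposed round, and at least $\varepsilon'/2$ otherwise. This gives the numbers of rounds.

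In an unexposed round, $p_{bc}=p_{ac}$ for all $c\in N(a)$. Every fast probe then falls under Lemma 4(ii), and the round has expected length at most $C+C\varepsilon'L=O(1)$.

In Scheme II, a wrong rank is corrected in one round with probability at least $\varepsilon/2$. The only fault with the correct rank is role $A_j$ with type $b_j$. An audit corrects it in one round with probability at least $\varepsilon/4$. Any two rounds therefore end the recovery with probability at least $\varepsilon^2/8$. □

Iterating Markov's inequality, a recovery lasts longer than

$$W=\lceil C_2L(L+1/\varepsilon')\rceil$$

batches with probability at most $\rho^{10}$. Here $C_2$ is independent of $\Lambda$, and in all cases $\rho W\le C_2/\Lambda+o(1)$.

**Lemma 7.** *Except with probability $O(\rho^{3/2})$, all batches of the epoch after initialization are regular.*

*Proof.* All union bounds below involve $O(n\rho^{-2})$ events. We may assume that every recovery lasts at most $W$ batches. By Hoeffding's inequality, we may also assume that the type frequencies stay within any prescribed constant distance of $\pi$.

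Apply Lemma 5(iii) to null passes, and the same estimate to the independent refreshes. Each window of $W$ batches contains at most $2e^2\rho nW+40L+2$ shocks. This also bounds the number of unsettled positions. By Lemma 5(i) and (iii), at most $C_3\varepsilon n$ null probes are running at any time, with $C_3$ independent of $\varepsilon$.

*Scheme I.* Take $\varepsilon$ small and then $\Lambda$ large. Faulty positions, probing positions and their partners form an arbitrarily small fraction of the group. Regularity follows from $\min_a\pi_a>0$ and Lemma 2.

*Scheme II.* Here $\rho nW\to0$, so $O(L)$ positions are unsettled. Moreover $L=o(n_k)$, because $n_k\ge L^3/(L_1\cdots L_{k-1})$. By Lemma 5(ii), we may assume that no null probe passes.

Lemma 5 also shows that positions $i\le n_j$ run at most $C_3\varepsilon n_j$ null probes. For $j<k$, the bounds for null audits of rank $j$ that are in their second check sum to at most

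$$n_j\sum_{v\ge\alpha L_{k+1-j}}C\varepsilon e^{-v/C}\le C\varepsilon n_j/L_{k-j}\le C\varepsilon n_{j+1}.$$

After enlarging $C_3$, there are thus at most $C_3\varepsilon n_{j+1}$ such audits.

Requests for $A_j$ come only from positions $i\le n_j$ and from second checks of rank $j-1$. Consequently, the requests for $A_j$ and its probing holders number at most $3C_3\varepsilon n_j+O(L)$ in total.

It remains to show that $A_j$ has enough holders. Consider a position $i\le n_j$ with a correct initial label and $Z_{i,t}=a_j$. It holds $A_j$ at time $t$ in each of two cases:

- It has not been refreshed since $t_0$.
- Its last refresh came after $t_0$, changed its type from $o$, and was more than $W$ batches away from both $t$ and the preceding refresh.

In the second case, the position held $O$ when it was refreshed. It could reach a role of rank $j$ only through a rank probe. That probe gave it $A_j$ and ended the recovery.

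These conditions on types and refreshes are independent across positions. They have probability at least $\pi_o\pi_{a_j}-O(\rho W)$. By Hoeffding's inequality, we may assume that $A_j$ always has at least $0.9\pi_o\pi_{a_j}n_j$ holders. For small $\varepsilon$, the first two regularity conditions follow for each $A_j$. They also hold for $O$, which has about $0.45n$ holders.

Finally, the production step receives at least $0.44n$ holders of $O$ and at least $0.19n$ holders of $A_1$. It therefore receives at most $0.37n$ other positions. Pair each of these with a holder of $O$. Arrange the remaining holders of $O$ in one cycle and the holders of $A_1$ in another, with $d/2$ tasks per edge. □

### A.4 Upper Bounds in Theorems 1–3

Initialization and the exceptional events of Lemmas 3 and 7 contribute $O(\rho^{3/2})$ to regret. It remains to bound the loss in the regular batches of the modified process. All rates below are per position and batch.

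*Proof of Theorem 1(ii).* A task of positive loss involves an unsettled position or a slow null probe. Recoveries start at rate $O(\rho)$ and have expected length $O(\rho^{-1/2})$. Slow null probes start at rate $O(\sqrt\rho)$ and remain null for $O(1)$ batches in expectation. The regret is $O(\sqrt\rho)$. □

*Proof of Theorem 1(iii).* Suppose that $a\to b$ is slow. Then $\gamma_{bc}=u_b-u_a$ for every $c\in N(a)$. If this value were positive, $\kappa_{ab}$ would be infinite. Hence $N(a)\subseteq N(b)$.

Now take two unexposed positions with tight roles $a,c$ and types $b,e$. Then $c\in N(a)\subseteq N(b)$, so $b\in N(c)\subseteq N(e)$. Their task has zero loss. Only exposed positions and slow probes can therefore cause loss.

By Lemma 6, a recovery contains $O(L)$ exposed batches and launches $O(1)$ slow probes in expectation. Its expected contribution is $O(L)$, including any interrupted probe. Slow null probes contribute $O(\varepsilon')=O(\rho L)$. □

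For Theorems 2 and 3, we use the following *charges* in each batch:

- A probing position of type $b$ whose check calls for type $c$ is charged $d\gamma_{bc}$.
- An idle faulty position is charged $d\max\gamma$, whether or not it is drawn as a partner.

In a regular batch, the charges dominate the loss. There are no slow probes in either theorem, and settled positions are never charged.

Each recovery has expected length and charge $O(L)$. The expected fraction of unsettled positions is thus $O(\rho L)$. Recoveries started by initial errors, by null passes, or by refreshes of unsettled positions contribute

$$O(\rho^2L+\rho^{1+\eta}L+\rho^2L^2)=o(\rho).$$

It remains to treat refreshes of settled positions. Let $s$ be the number of observations survived by the interrupted check, with $s=0$ if there is none. Refreshes are independent of the past. By Lemma 5(i), the terms $1+s$, summed over these refreshes, contribute $O(\rho)$.

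*Proof of Theorem 2.* Consider a refresh of a settled position from type $a$ to type $b$. Call a probe *right* if its new role is $b$, and *wrong* otherwise. Right probes fall under Lemma 4(i). By the hypothesis of the theorem, wrong probes fall under Lemma 4(ii).

The recovery has $O(1)$ rounds in expectation. Idle batches, wrong probes and abandoned right probes therefore have total expected length at most $C(1+s)$.

At most one right probe passes, since it ends the recovery. If the role is still $a$ at that point, (4.1) bounds its charge by

$$(1+C_4\eta)\kappa_{ab}L+C,$$

where $C_4$ is independent of $\eta$. Otherwise its charge is at most $CL$, and a wrong probe must have passed earlier. Passing requires at least $L/C$ observations. By Markov's inequality, this second case has probability at most $C(1+s)/L$.

The expected charge of the recovery is thus at most $(1+C_4\eta)\kappa_{ab}L+C(1+s)$. Summing over refreshes,

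$$R_n(\rho)\le(1+C_4\eta)\kappa\rho L+C\rho.$$

This proves the case $\kappa=0$. For $\kappa>0$, let $\rho\to0$ and then $\eta\to0$. □

*Proof of Theorem 3.* Rank probes have zero charge, since $o$ is tight with every type. The first check of an audit of rank $j$ has charge at most $CL_{k+1-j}$, and only positions $i\le n_j$ can run it.

The second check has zero charge if the type is $b_j$. For any other type $z$, we have $p_{za_{j+1}}\ne p_{b_ja_{j+1}}$. Lemma 4(ii) then bounds its expected charge by $C$, or by $C(1+s)$ if it is the interrupted check.

By Lemma 6, a recovery at position $i$ therefore has expected charge at most

$$C\Big(1+s+\sum_{j:\,i\le n_j}L_{k+1-j}\Big).$$

For $j\ge2$, the definition of $n_j$ gives $n_jL_{k+1-j}\le2n_{j-1}\le2n$. Averaging over positions,

$$R_n(\rho)\le C\rho\Big(1+\sum_{j=1}^k\frac{n_j}nL_{k+1-j}\Big)\le C\rho(L_k+2k).\qquad\square$$

### A.5 Proof of Proposition 1

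The deterministic finite-horizon policies form a countable set $\phi_1,\phi_2,\dots$. Let $v_j$ be the expected output of $\phi_j$ per position and batch, starting from i.i.d. types. Over a finite horizon, a randomized policy is a mixture of deterministic ones. Hence $\sup_jv_j\ge dV(\pi)-R_n(\rho)$.

In phase $l$, try each of $\phi_1,\dots,\phi_l$ for $l^2$ consecutive runs. Then repeat the one with the best average output. The repetition lasts $l$ times the total length of all trials in phases $1,\dots,l+1$. This schedule does not depend on the model.

Types are stationary and are not affected by the policy. A run depends on the history $g$ batches before its start only if some position has not been refreshed in between. That event has probability at most $n(1-\rho)^g$. Covariances between runs thus decay geometrically, and each trial average has variance $O(l^{-2})$, uniformly in $j$. The constants here may depend on $n$ and $\rho$.

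By Chebyshev's inequality and a union bound, the value $v_j$ of the selected policy converges in probability to $\sup_jv_j$.

During repetition, the same mixing bound limits the effect of the selection on expected output. This effect and any incomplete run amount to at most $O(h+1/\rho)$ batches of output per phase, where $h$ is the selected horizon. These errors and the trials are a vanishing fraction of elapsed time. The long-run output is therefore at least $\sup_jv_j$, and the regret equals $R_n(\rho)$. □
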